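# The Optimal Sample Exponent in Private Learning without a Trusted Server

Claude

*Autonomous unpublished manuscript*

## Abstract

We study PAC learning of a class of $k$ hypotheses when the data are split between two clients who have different distributions and trust neither each other nor the server. Published results leave two gaps: **(i)** the standard protocol for pure differential privacy (DP) needs a number of records linear in $k$, although a trusted curator needs only $O(\log k)$, and **(ii)** the usual lower-bound tools do not determine how much a private transcript can reveal about a *small* shift of the data. We close both gaps. With $n$ records per client, the optimal error is
$$\frac{\min\{k^{3/4},\sqrt{k\log(1/\delta)}\}}{\epsilon n},$$
capped at a constant, up to $k^{o(1)}$ and logarithmic factors, for every $0\le\delta\le(8nk)^{-4}$. In particular, the sample exponent under pure DP is exactly $3/4$. The lower bound allows any number of rounds and improper outputs. Its main ingredient is a family of distributions with clusters nested at many scales, on which the information about a shift grows at most linearly with the size of the shift.

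## 1 Introduction

A basic result in private learning is that every class of $k$ hypotheses can be learned to error $\alpha$ from $O(\log k/(\alpha\epsilon))$ records under $\epsilon$-differential privacy [13, 17]. The learner is a trusted curator who sees all the data.

In cross-silo federated learning there may be no such curator. Each client, such as a hospital, must protect its records from the server and from the other clients [19]. If the clients have the same distribution, one of them can run the central learner alone. The difficult case is heterogeneous data. For Euclidean convex losses under approximate DP, heterogeneity does not change the optimal rate [15]. We ask for the optimal rate in the most basic classification problem, that of learning a finite class.

**Gaps in the State of the Art.** **(i)** The standard protocol publishes a noisy error count for every hypothesis. For constant accuracy it needs $\tilde O(k/\epsilon)$ records under pure DP and $\tilde O(\sqrt{k\log(1/\delta)}/\epsilon)$ under approximate DP. **(ii)** To our knowledge, no published lower bound for improper learning with two clients is polynomial in $k$. Lower bounds for local privacy do not apply, because a client here processes many records jointly.

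**Our Contributions.** Section 3 discusses these gaps further. Our results are as follows.

**1. A multiscale information framework:** We construct random data distributions on which a pure DP transcript carries at most $k^{o(1)}\epsilon nt$ nats about a Gaussian shift of size $t$ per coordinate, when $1\le\epsilon n\le k$ (Theorem 1). The classical bounds are $O(\epsilon n)$ and $O(\epsilon^2n^2t^2)$. Ours improves on both for $1/(\epsilon n)\ll t\ll1$.

**2. The optimal exponent under pure DP:** Two clients need $k^{3/4-o(1)}/\epsilon$ records, even for decision stumps with noiseless labels (Theorem 2). A boosting protocol learns every class of size $k$ from $\tilde O(k^{3/4}/\epsilon)$ records (Theorem 3).

**3. The transition from pure to approximate DP:** We determine the dependence on $\delta$ (Theorem 4). Publishing all $k$ counts with Gaussian noise is nearly optimal down to $\delta\approx e^{-\sqrt k}$. Below that value, pure DP costs essentially nothing more.

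The proofs are in the appendices.

## 2 Related Work

**Private Learning and Selection.** Kasiviswanathan et al. [17] gave the central learner for finite classes. Polynomial lower bounds for selection are known under local privacy [12, 25], and under pan-privacy and robust shuffle privacy [9]. They use identically distributed records, for which our model is easy. Steinke and Ullman [23] determined the dependence on $\delta$ for *releasing* $k$ marginals. There the transition to pure DP occurs at $\log(1/\delta)\approx k$.

**Privacy without a Trusted Server.** McGregor et al. [20] connected two-party DP to information complexity. They and Chen et al. [8] found functions of low sensitivity that two parties cannot estimate accurately. Optimal rates for convex losses appear in [15, 19], and statistical estimation is studied in [5, 18, 26]. Balcan et al. [2] considered communication and privacy in distributed PAC learning.

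**Techniques.** Hiding one large coordinate among many small ones, and the Hellinger inequality in Fact 3, come from Bar-Yossef et al. [3]. See [22] for a related Gaussian-channel argument. Lemma 2(a) is a score attack in the style of [5, 6]. The random halving in Lemma 3 is a form of Maurey's empirical method [21]. Our protocol combines logistic boosting [10] with random sign sketches [1, 7]. The main new ingredients are the nested prior, the merging inequality for mutual information (Lemma 3), and the reduction from two clients to one common shift (Lemma 4).

## 3 Limitations of Existing Approaches

This section is motivation and is not used in the proofs.

### 3.1 Limitation 1: Scoring Every Hypothesis Is Wasteful

Releasing $k$ accurate counts under pure DP requires $\Omega(k/\epsilon)$ records [23]. A learner needs less. If many hypotheses are weakly correlated with the labels, it can combine a random sample of them. If few are, the correlation vector has small Euclidean norm, and a short sketch locates a large entry. In both cases, about $\sqrt k$ measurements of precision $k^{-1/4}$ suffice.

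### 3.2 Limitation 2: Standard Hard Instances Stop at $\sqrt k$

We will show that learning requires about $\sqrt k$ nats on a shift of size $t\approx k^{-1/4}$. Group privacy bounds this information by $O(\epsilon n)$ [20], and the score attack bounds it by $O(\epsilon^2n^2t^2)$. Each yields only $\epsilon n\gtrsim\sqrt k$.

For a single Gaussian population this cannot be improved. Pure DP can estimate a bounded $r$-dimensional Gaussian mean to small constant Euclidean error from $\tilde O(r/\epsilon)$ records [4]. With $r=\sqrt k$, this resolves $\sqrt k$ coordinates to precision $k^{-1/4}$. A stronger lower bound therefore needs a different family of distributions.

## 4 Preliminaries

**Notation.** Logarithms are natural unless a base is given. The vector $\mathbf 1_U$ is the indicator of a set $U$, and $\mathbf 1$ is the all-ones vector. For matrices, $\preceq$ is the semidefinite order, $\langle\cdot,\cdot\rangle$ is the trace inner product, and $\|\cdot\|$ is the Frobenius norm. We write $I$ for mutual information, TV for total variation distance, and $\mathsf H^2(p,p')=1-\int\sqrt{pp'}$ for squared Hellinger distance. The notation $\tilde O$ hides polylogarithmic factors.

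**Two-Client Learning.** Let $\mathcal H$ be a class of at most $k$ functions $\mathcal X\to\{\pm1\}$. Client $i\in\{1,2\}$ holds a dataset $S_i$ of $n$ independent records from a distribution $\mathcal D_i$. Both distributions are labeled by the same unknown $h^*\in\mathcal H$, and are otherwise arbitrary. The error of a classifier is
$$\mathrm{err}(g)=\tfrac12\Pr_{\mathcal D_1}[g(x)\ne y]+\tfrac12\Pr_{\mathcal D_2}[g(x)\ne y].$$

A protocol has any finite number of rounds. Each message lies in a standard Borel space, and its distribution is determined by the sender's dataset and the earlier messages. The transcript $\tau$ contains all messages and public coins. The output $g_\tau$ is determined by $\tau$ and need not lie in $\mathcal H$.

**Differential Privacy.** We use two-party DP [20], known in federated learning as inter-silo record-level DP [19].

**Definition 1.** A protocol is $(\epsilon,\delta)$-DP if, for all inputs $S=(S_1,S_2)$ and $S'$ that differ in one record, and all events $E$,
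$$\Pr[\tau\in E\mid S]\le e^\epsilon\Pr[\tau\in E\mid S']+\delta .$$

Throughout, $k$ exceeds an absolute constant, and
$$0<\epsilon\le1,\qquad 0\le\delta\le(8nk)^{-4},\qquad \Upsilon:=\min\{k^{3/4},\sqrt{k\log(1/\delta)}\}.\tag{1}$$
We put $d=\lfloor k/2\rfloor$ and $R=\frac12\log(1/\delta)\in[1,\infty]$.

## 5 Our Multiscale Information Framework

### 5.1 Data Model Setup

Let $\mathcal X=\{\pm1\}^d\cup\{\bot\}$. Fix a power of two $N\le k$ and a number $q\in(0,1]$ with
$$8\epsilon nq\le N.\tag{2}$$
A matrix $C\in\mathbb R^{N\times d}$ defines a distribution $P_C$ on $\mathcal X$, with one cluster per row. With probability $1-q$, a draw is $\bot$. Otherwise it is $\mathrm{sign}(C_v+\xi)$, where $v\in[N]$ is uniform and $\xi\sim\mathcal N(0,\mathbf I_d)$. Client 1 labels all its points $+1$. Client 2 labels $\bot$ as $+1$ and all other points as $-1$.

Fix an $(\epsilon,\delta)$-DP protocol and a matrix $\Delta$. Let $p_\tau(C)$ be the density of the transcript when the clients sample from $P_{C+\Delta}$ and $P_{C-\Delta}$. Densities are taken with respect to the measure $\lambda$ of Fact 4.

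Write $G\sim\mathcal N(\Sigma)$ if $G\in\mathbb R^{N\times d}$ has independent $\mathcal N(0,\Sigma)$ columns. We give $C$ the prior $\mathcal N(\Gamma)$. For $0\preceq\Sigma\preceq\Gamma$, split $C=Y+G$ with independent $Y\sim\mathcal N(\Gamma-\Sigma)$ and $G\sim\mathcal N(\Sigma)$. Let $p^\Sigma_\tau(Y)=\mathbb E_G\,p_\tau(Y+G)$, and define
$$D(\Sigma)=I(G;\tau\mid Y),\qquad J(\Sigma)=\mathbb E_Y\int\frac{\nabla p_\tau^\Sigma(Y)\,\nabla p_\tau^\Sigma(Y)^\top}{p_\tau^\Sigma(Y)}\,d\lambda(\tau)\in\mathbb R^{N\times N}.$$
The information about a common shift of size $t$ of the rows in $U$ is
$$\psi_U(t)=D(t^2\mathbf 1_U\mathbf 1_U^\top).$$

### 5.2 Our Approach: Nested Random Shifts

Set
$$\ell=\big\lceil\sqrt{\log k\log\log k}\,\big\rceil,\qquad\beta=2^\ell,\qquad\Lambda=3(\ell+1)^2.$$
Let $H$ be the largest integer with $\beta^H\le\min\{R,N\}$. For each $h\in\{0,\dots,H\}$, partition $[N]$ into consecutive *blocks* of size $\beta^h$. Define
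$$\mathcal K=\sum_{\text{blocks }U}\mathbf 1_U\mathbf 1_U^\top .$$
Under $\mathcal N(\mathcal K)$, every block receives its own standard Gaussian shift, and $\mathcal K_{vv}=H+1$.

Privacy directly controls large shifts of a block. We control small shifts by expressing them through larger shifts of fewer sub-blocks. The nested prior ensures that all these shifts are already present in the randomness of $C$.

### 5.3 Main Results for the Framework

We begin with properties that do not use privacy.

**Lemma 1 (Information Calculus).** If $\Sigma,\Sigma'\succeq0$ and $\Sigma+\Sigma'\preceq\Gamma$, then

- (a) $D(\Sigma)\le D(\Sigma+\Sigma')\le D(\Sigma)+D(\Sigma')$;
- (b) $D(\Sigma+\Sigma')\le D(\Sigma)+\frac12\langle\Sigma',J(\Sigma)\rangle$;
- (c) $\langle\Sigma,J(\Sigma)\rangle\le2D(\Sigma)$;
- (d) $J(\Sigma+\Sigma')\preceq J(\Sigma)$.

Privacy enters the framework through two estimates.

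**Lemma 2 (Consequences of Privacy).** Under (1) and (2),

- (a) $J(0)_{vv}\le1$ for every row $v$;
- (b) $\psi_U(t)\le3|U|$ whenever $1\le|U|\le R$ and $t^2\mathbf 1_U\mathbf 1_U^\top\preceq\Gamma$.

The next lemma is the central step. It shows that bounds linear in $t$ add up over disjoint sets with only a logarithmic loss, even though all the sets move in the same direction.

**Lemma 3 (Merging).** Let $U$ be the disjoint union of $U_1,\dots,U_\rho$, where $\rho$ is a power of two. Suppose that $\mathbf 1_U\mathbf 1_U^\top+\sum_l\mathbf 1_{U_l}\mathbf 1_{U_l}^\top\preceq\Gamma$, and that $\psi_{U_l}(s)\le Ks$ for all $l$ and all $s\in[0,1]$. Then, for $t\in[0,1]$,
$$\psi_U(t)\le3(1+\log_2\rho)^2\,K\rho t\,\max\{1,\rho t\}.$$

Applying Lemma 3 at every level gives our information bound.

**Theorem 1 (Information at Scale $t$).** Suppose that (1) and (2) hold and $\Gamma\succeq\mathcal K+\mathbf 1\mathbf 1^\top$. Then, for every $\Delta$ and every $t\in[0,1]$,
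$$\psi_{[N]}(t)\le\Xi\Big(Nt+\frac{N^2t^2}{R}\Big),$$
where
$$\Xi:=9\beta^2(1+\log_2k)^2\Lambda^{(\log_2k)/\ell}=e^{O(\sqrt{\log k\log\log k})}.$$

Under pure DP the quadratic term vanishes. The proofs are in Appendix B.

## 6 Error Lower Bound for Two-Client Learning

### 6.1 Hard Instance: One Flipped Coordinate

The class consists of the $2d\le k$ decision stumps $x\mapsto\pm x_j$, each taking the value $+1$ at $\bot$. Set
$$\sigma=d^{-1/4},\qquad M^2=8(\log_2k+3)\log(24k).$$
For matrices $Y_1,Y_2$, the *experiment* $(Y_1,Y_2)$ draws independent $Z_1,Z_2\sim\mathcal N(0,\mathbf I_d)$. Client $i$ then samples from $P_{Y_i+\sigma\mathbf 1Z_i^\top}$, with the labels of Section 5.1. Let $\Pi(Y_1,Y_2)$ be the law of the transcript. Let $x^{(i)}$ be a fresh point from client $i$'s distribution, conditioned not to be $\bot$, and put
$$Q_i(Y_1,Y_2)=\Pr[g_\tau(x^{(i)})=+1].$$
The expected error in this experiment is at least $\frac q2(1-Q_1+Q_2)$.

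Independently draw $Y_0\sim\mathcal N(\mathcal K)$, $\theta\sim\mathcal N(0,\mathbf I_d)$ and a uniform $j\in[d]$. Let $Y=Y_0+M\mathbf 1\theta^\top$, and obtain $Y'$ from $Y$ by negating $\theta_j$. On the event $\mathcal G=\{|\theta_j|\ge1/2\}$, the stump $\mathrm{sign}(\theta_j)x_j$ is almost perfect in the experiment $(Y,Y')$.

### 6.2 Error Analysis

We measure information in the experiment $(Y,Y)$, where no coordinate is special. Define
$$\mathcal I=I(Z_1;\tau\mid Y)+I(Z_2;\tau\mid Y).$$
Theorem 1 controls only a shift common to both clients. However, $Z_1$ and $Z_2$ remain independent given $(Y,\tau)$. By the Shannon–Stam inequality, the transcript cannot reveal their difference without revealing as much about their sum given the difference.

**Lemma 4 (Privacy Limits Information).** $\mathcal I\le2\Xi\,(N\sigma+N^2\sigma^2/R)$.

A learner can either locate the flipped coordinate or separate the clients by their small shifts. Our choice of $\sigma$ makes both routes cost about $\sqrt d$ nats.

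**Lemma 5 (Accuracy Requires Information).**
$$\mathbb E\big[Q_1(Y,Y')-Q_2(Y,Y')\,\big|\,\mathcal G\big]\le14M\big(\mathcal I/\sqrt d\,\big)^{1/2}.$$

We combine the lemmas and then make the instance exactly realizable.

**Theorem 2 (Lower Bound).** There is an absolute constant $c_1$ such that the following holds under (1). For every $(\epsilon,\delta)$-DP protocol, there are distributions $\mathcal D_1,\mathcal D_2$ labeled by a single stump for which
$$\mathbb E\,\mathrm{err}(g_\tau)\ge\min\Big\{\frac18,\ \frac{\Upsilon}{\epsilon n}\,e^{-c_1\sqrt{\log k\log\log k}}\Big\}.$$

The proofs are in Appendix C.

## 7 A Matching Upper Bound

### 7.1 Boosting with Occasional Sketches

Let $\mathcal H=\{h_1,\dots,h_k\}$ be arbitrary, and write $\phi(x)=(h_1(x),\dots,h_k(x))$. For a large absolute constant $c_0$, set
$$L=\lceil c_0\log(nk)\rceil,\qquad r=\lceil64\sqrt k\log(4k)\rceil,\qquad T=2^{11}L^2r,$$
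$$\gamma=\frac{8TL}{\epsilon n},\qquad\alpha=8L\sqrt r\,\gamma .$$
Let $f$ map records to $[-1,1]$. In a call to $\mathsf{Ask}(f)$, each client publishes its empirical mean of $f$ plus Laplace noise of scale $8T/(\epsilon n)$. The call returns the average of the two answers. The map $\mathrm{clip}_s$ projects onto $[-s,s]$. All coins other than the Laplace noise are public.

> **Algorithm 1: Sketch-Boost**
>
> Start with $F\equiv0$. Repeat at most $T$ times:
>
> 1. Let $w(x,y)=1/(1+e^{yF(x)})$ and $\hat W=\mathsf{Ask}(w)$. If $\hat W\le2\alpha$, exit the loop.
> 2. With probability $1-1/r$, choose $j\in[k]$ uniformly. Otherwise, *sketch*:
>    - If $2T/r$ sketches have already been made, exit the loop.
>    - Draw independent uniform $u_1,\dots,u_r\in\{\pm1\}^k$.
>    - For each $i$, let $\hat m_i=\mathsf{Ask}\big(wy\,\mathrm{clip}_1(\langle u_i,\phi(x)\rangle/(L\sqrt k))\big)$.
>    - Choose $j$ maximizing $\sum_i\hat m_iu_{ij}$.
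> 3. Let $\hat v=\mathsf{Ask}(wyh_j(x))$, and update $F\leftarrow\mathrm{clip}_L\Big(F+\dfrac{\hat v}{2(\hat W+2\gamma)}h_j\Big)$.
>
> Output $\mathrm{sign}(F)$.

### 7.2 Error Analysis

Let $\hat{\mathbb E}$ denote the mean over all $2n$ records. Put $W=\hat{\mathbb E}w$ and $v=\hat{\mathbb E}[wy\phi(x)]$. Then $\|v\|_\infty\le W$, and the coordinate of $h^*$ equals $W$.

**Lemma 6 (Expected Squared Correlation).** Consider an iteration with $W\ge\alpha$, run without the sketch limit and without $\mathrm{clip}_1$. If the noise values are fixed numbers in $[-\gamma,\gamma]$, the chosen index satisfies $\mathbb Ev_j^2\ge W^2/(8r)$.

This gives a geometric decrease of the logistic loss.

**Theorem 3 (Upper Bound).** Algorithm 1 is $(\epsilon,0)$-DP. For all distributions $\mathcal D_1,\mathcal D_2$ labeled by a member of $\mathcal H$, its expected error is $O\big(k^{3/4}\log^6(nk)/(\epsilon n)\big)$.

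Let $\mathsf{Err}$ be the optimal worst-case expected error of an $(\epsilon,\delta)$-DP protocol, maximized over classes of size at most $k$.

**Theorem 4 (Optimal Rate).** Under (1),
$$\min\Big\{\frac18,\ \frac{\Upsilon}{\epsilon n}\,e^{-c_1\sqrt{\log k\log\log k}}\Big\}\ \le\ \mathsf{Err}\ \le\ O\Big(\frac{\Upsilon}{\epsilon n}\log^6(nk)\Big).$$

The proofs are in Appendix D.

**Remark 1 (The Exponent).** For fixed $\epsilon$ and fixed target error below $1/8$, the sample complexity under pure DP is $k^{3/4+o(1)}$. It is polynomially smaller than the cost of releasing all $k$ counts. It is polynomially larger than the cost of learning with inverse-polynomial $\delta$.

## 8 Extension to More Clients and Other Classes

With $m$ clients holding $n$ records each, the error is averaged over the $m$ distributions. Definition 1 is unchanged.

**Corollary 1.** Let $m\ge2$ and $\delta\le(8mnk)^{-4}$. The upper bound of Theorem 4 holds with $\log(mnk)$ in place of $\log(nk)$. The lower bound holds with $mn$ in place of $n$, up to a factor $2/3$. Thus the exponent under pure DP is $3/4$ whenever $m=k^{o(1)}$.

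**Corollary 2.** Theorem 2 holds for every class of dual VC dimension at least $k$, that is, every class containing $k$ functions that jointly take all $2^k$ sign patterns.

The proofs are in Appendix E.

## 9 Limitation Discussion

Our bounds differ by $e^{O(\sqrt{\log k\log\log k})}$ and logarithmic factors, and we do not determine the exact dependence on $m$. The upper bound assumes noiseless labels. The lower bound applies to agnostic learning as well. Privacy here is information-theoretic and covers the whole transcript. Under cryptographic assumptions, the clients could instead simulate a trusted curator with a computational privacy guarantee.

## 10 Conclusion

We determined the sample exponent for privately learning a finite class across two heterogeneous clients, for pure DP and throughout the transition to approximate DP. The lower bound rests on nested clusters, which make the information about a shift at most linear in its size. Removing the subpolynomial loss and finding the optimal rate for many clients remain open.

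## Appendix A. Useful Facts

### A.1 Probability Tools

**Fact 1 (Gaussian Inequalities [16, 24]).** Let $Z$ be a standard Gaussian vector.

(a) For smooth $f$, $\mathrm{Var}f(Z)\le\mathbb E\|\nabla f(Z)\|^2$ (Poincaré). If $f>0$, then $\mathbb Ef\log f-\mathbb Ef\log\mathbb Ef\le\frac12\mathbb E[\|\nabla f\|^2/f]$ (log-Sobolev).

(b) Any $Z'$ with $\kappa=\mathrm{KL}(Z'\|Z)$ can be coupled with $Z$ so that $\mathbb E\|Z'-Z\|^2\le2\kappa$. Hence $\|\mathbb EZ'\|^2\le2\kappa$. By joint convexity of KL, an independent standard Gaussian $\xi$ also gives $\mathrm{KL}(\sigma Z'+\xi\,\|\,\sigma Z+\xi)\le\sigma^2\kappa$.

**Fact 2 (Shannon–Stam [11]).** Let $X,X'\in\mathbb R^d$ be independent, with finite second moments and finite differential entropies $h(X),h(X')$. Then $h((X-X')/\sqrt2)\ge\frac12h(X)+\frac12h(X')$.

**Fact 3 (Cut and Paste [3]).** Let $a,a',b,b'\ge0$ be functions such that $ab,ab',a'b,a'b'$ are probability densities. Then $\mathrm{TV}(ab',ab)$ and $\mathrm{TV}(ab',a'b')$ are both at most $2\mathsf H(ab,a'b')$.

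*Proof.* Since $\int(a+a')\sqrt{bb'}\ge2\int\sqrt{aa'bb'}$, we have $\mathsf H^2(ab,ab')+\mathsf H^2(a'b,a'b')\le2\mathsf H^2(ab,a'b')$. Now use $\mathrm{TV}\le\sqrt2\,\mathsf H$. The second bound is symmetric. ∎

### A.2 Privacy Tools

**Fact 4 (Factorization [3, 20]).** On a finite record space, the transcript has density $a_\tau(S_1)b_\tau(S_2)$ with respect to a probability measure $\lambda$ that does not depend on the data.

*Proof.* Let $\lambda$ be the law obtained by averaging each message distribution over the sender's finitely many possible datasets. Take the density of each message with respect to this average, and group the factors by sender. ∎

We discard transcripts with $a_\tau\equiv0$ or $b_\tau\equiv0$ on the datasets that can occur. Each $p_\tau$ is then positive, smooth and bounded, with bounded gradient. All mutual informations below are finite, because the datasets take finitely many values.

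**Fact 5 (Generalization; standard).** With independent records, an $(\epsilon,\delta)$-DP protocol satisfies $\mathbb E\,\mathrm{err}(g_\tau)\le e^\epsilon\,\mathbb E\,\widehat{\mathrm{err}}(g_\tau)+\delta$, where $\widehat{\mathrm{err}}$ is the training error.

*Proof.* Let $z'$ be an independent copy of a record $z$. Apply Definition 1 to the event that $g_\tau$ errs on $z'$, replacing $z$ by $z'$. Then average over the records. ∎

## Appendix B. Omitted Proofs in Section 5

### B.1 Proof of Lemma 1

Write $C=Y+G'+G$, with independent summands of covariances $\Gamma-\Sigma-\Sigma'$, $\Sigma'$ and $\Sigma$. The chain rule gives
$$D(\Sigma+\Sigma')=I(G';\tau\mid Y)+I(G;\tau\mid Y,G')=I(G';\tau\mid Y)+D(\Sigma).$$

**(a)** By independence, $0\le I(G';\tau\mid Y)\le I(G';\tau\mid Y,G)=D(\Sigma')$.

**(b)** Let $Z$ be a standard Gaussian matrix, and put $f(Z)=p_\tau^\Sigma(Y+\Sigma'^{1/2}Z)$. Then
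$$I(G';\tau\mid Y)=\mathbb E_Y\int\big(\mathbb E_Zf\log f-\mathbb E_Zf\log\mathbb E_Zf\big)\,d\lambda .$$
Since $Y+G'\sim\mathcal N(\Gamma-\Sigma)$, the log-Sobolev inequality bounds this by $\frac12\langle\Sigma',J(\Sigma)\rangle$.

**(c)** Write $\tilde Y=Y+G'$ and $G=\Sigma^{1/2}Z$. Gaussian integration by parts gives $\Sigma^{1/2}\nabla\log p_\tau^\Sigma(\tilde Y)=\mathbb E[Z\mid\tilde Y,\tau]$. By Fact 1(b),
$$\langle\Sigma,J(\Sigma)\rangle=\mathbb E\big\|\mathbb E[Z\mid\tilde Y,\tau]\big\|^2\le2I(Z;\tau\mid\tilde Y)=2D(\Sigma).$$

**(d)** We have $p_\tau^{\Sigma+\Sigma'}(Y)=\mathbb E_{G'}p_\tau^\Sigma(Y+G')$. For $e\in\mathbb R^N$, Cauchy–Schwarz gives
$$\frac{\|e^\top\nabla p_\tau^{\Sigma+\Sigma'}(Y)\|^2}{p_\tau^{\Sigma+\Sigma'}(Y)}\le\mathbb E_{G'}\frac{\|e^\top\nabla p_\tau^\Sigma(Y+G')\|^2}{p_\tau^\Sigma(Y+G')}.$$
Integrate over $Y$ and $\tau$. ∎

### B.2 Proof of Lemma 2

Let $\mu_C$ be the law of the transcript given $C$. We use $e^\epsilon-1\le2\epsilon$.

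**(a)** Fix $C$ and $v$. Each record is a function of a latent variable $z$, which is either $\bot$ or a pair $(v',\xi)$. Put $s(z)=\xi$ if $v'=v$, and $s(z)=0$ otherwise. Then
$$\mathbb Es=0,\qquad\mathbb E\|s\|^2\le d,\qquad\mathbb E|\langle e,s\rangle|\le\tfrac qN\|e\|\quad\text{for all }e\in\mathbb R^d.$$
The score of the transcript is
$$\chi(\tau):=\nabla_{C_v}\log p_\tau(C)=\mathbb E\Big[\sum_{i=1}^{2n}s(z_i)\,\Big|\,\tau\Big].$$
Thus $V:=\mathbb E\|\chi\|^2$ is finite and equals $\sum_i\mathbb E\langle\chi,s(z_i)\rangle$.

Fix $i$, and let $\mu^z$ be the law of $\tau$ given $z_i=z$, so that $\mathbb E_z\mu^z=\mu_C$. By privacy, the measure
$$\nu^z=(\mu^z-e^\epsilon\mu_C)_++(e^{-\epsilon}\mu_C-\mu^z)_+$$
has mass at most $2\delta$. It also satisfies $\nu^z\le\mu^z+\mu_C$ and $|\mu^z-\mu_C|\le2\epsilon\mu_C+\nu^z$. Using $\mathbb Es=0$ and then Cauchy–Schwarz,
$$\mathbb E\langle\chi,s(z_i)\rangle=\mathbb E_z\int\langle\chi,s(z)\rangle\,d(\mu^z-\mu_C)\le\frac{2\epsilon q}N\sqrt V+\sqrt{2V}\sqrt{2\delta d}.$$
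Summing over $i$ gives $\sqrt V\le4\epsilon nq/N+4n\sqrt{\delta d}\le1$, by (1) and (2). Average over $C$.

**(b)** Suppose $C$ and $C'$ differ only in the rows of $U$. A record drawn under $C$ can be coupled with one drawn under $C'$ so that they differ with probability at most $\eta=q|U|/N$.

Fix an event $E$, and view its probability as a function of this one record. By privacy, the maximum of this function exceeds its minimum by at most $2\epsilon$ times the minimum, plus $\delta$. Switching the record's distribution therefore raises a probability $p$ to at most $(1+2\epsilon\eta)p+\delta$. Switching all $2n$ records and using (2) gives
$$\mu_C(E)\le e^{|U|}\big(\mu_{C'}(E)+2n\delta\big).\tag{3}$$

Take $\Sigma=t^2\mathbf 1_U\mathbf 1_U^\top$ and $C=Y+G$. Let $\imath=\log\big(p_\tau(C)/p_\tau^\Sigma(Y)\big)$, so that $\psi_U(t)=\mathbb E\imath$. For fixed $(Y,G)$, apply (3) to $E=\{\imath>|U|+1\}$, and average over $C'=Y+\tilde G$ for an independent copy $\tilde G$ of $G$. This yields $\mu_C(E)\le\mu_C(E)/e+2n\delta e^{|U|}$. Since $|U|\le R$,
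$$\pi:=\Pr[\imath>|U|+1]\le4n\sqrt\delta .$$

Let $S$ range over the possible pairs of datasets. Data processing for the $\chi^2$ divergence gives
$$\mathbb Ee^{\imath}\le\mathbb E\sum_S\frac{\Pr[S\mid C]^2}{\Pr[S\mid Y]}\le\sum_S\mathbb E\frac{\Pr[S\mid C]}{\Pr[S\mid Y]}\le(2^d+1)^{2n}\le e^{2nk}.$$
By Jensen's inequality, $\mathbb E[\imath\mathbb 1_E]\le\pi\log(e^{2nk}/\pi)\le2nk\pi+1/e\le1$, where the last step uses (1). If $\pi=0$, this term is zero. Hence $\psi_U(t)\le|U|+2\le3|U|$. ∎

### B.3 Proof of Lemma 3

Assume $t>0$. Write $\rho=2^p$ and $e_l=\mathbf 1_{U_l}$.

**Random halving.** Let $A_0=[\rho]$. For $i<p$, pair the elements of $A_i$ by a fixed rule. Form $A_{i+1}$ by keeping one element of each pair, uniformly and independently. Then $|A_i|=\rho2^{-i}$. Put
$$f_i=2^i\sum_{l\in A_i}e_l,\qquad g_i=f_i-f_{i+1}\ \ (i<p),\qquad g_p=f_p .$$
We have $\mathbf 1_U=\sum_{i=0}^pg_i$. For $i<p$, given $A_i$, the vector $g_i$ is $2^i\sum\pm(e_l-e_{l'})$, summed over the pairs with independent signs. Hence, for any matrix $B\succeq0$ determined by $A_i$,
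$$\mathbb E[g_i^\top Bg_i\mid A_i]\le2\cdot4^i\sum_{l\in A_i}e_l^\top Be_l.\tag{4}$$
This also holds for $i=p$, because $A_p$ is a singleton.

**Smoothing.** Let $s_i=\min\{1,2^it\}$, and define
$$\Sigma_i=s_i^2\sum_{l\in A_i}e_le_l^\top,\qquad\Sigma=\sum_{l=1}^\rho\Big(\max_{i:\,l\in A_i}s_i^2\Big)e_le_l^\top .$$
Then $\Sigma_i\preceq\Sigma$ and $\Sigma+t^2\mathbf 1_U\mathbf 1_U^\top\preceq\Gamma$. Lemma 1(a) and the hypothesis give
$$D(\Sigma_i)\le K\rho2^{-i}s_i,\qquad D(\Sigma)\le K\sum_i|A_i|s_i\le(p+1)K\rho t.$$

**Combining the scales.** Apply Lemma 1(a) and (b), followed by Cauchy–Schwarz and Lemma 1(d). For every outcome of the halving,
$$\psi_U(t)\le D(\Sigma)+\frac{t^2}2\mathbf 1_U^\top J(\Sigma)\mathbf 1_U\le(p+1)K\rho t+\frac{t^2}2(p+1)\sum_{i=0}^pg_i^\top J(\Sigma_i)g_i .$$
The matrix $J(\Sigma_i)$ depends only on $A_i$. So (4) and Lemma 1(c) give
$$\mathbb E[g_i^\top J(\Sigma_i)g_i\mid A_i]\le\frac{2\cdot4^i}{s_i^2}\langle\Sigma_i,J(\Sigma_i)\rangle\le\frac{4\cdot4^i}{s_i^2}D(\Sigma_i)\le\frac{4K\rho2^i}{s_i}\le4K\rho\max\{\rho,1/t\}.$$
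Taking expectations,
$$\psi_U(t)\le(p+1)K\rho t+2(p+1)^2K\rho t\max\{1,\rho t\}.$$
This implies the claim. ∎

### B.4 Proof of Theorem 1

We show by induction on $h\le H$ that every block $U$ of size $\beta^h$ satisfies
$$\psi_U(t)\le3\beta\Lambda^h|U|\,t\qquad\text{for }t\in[0,1].\tag{5}$$
For $h=0$, Lemmas 1(b) and 2(a) give $\psi_U(t)\le t^2/2$. For $h\ge1$ there are two cases.

**Case 1: $t\le1/\beta$.** Apply Lemma 3 to the $\beta$ sub-blocks of $U$, with $K=3\beta\Lambda^{h-1}|U|/\beta$. This gives (5).

**Case 2: $t>1/\beta$.** Since $|U|\le R$, Lemma 2(b) gives $\psi_U(t)\le3|U|\le3\beta|U|t$.

Finally, apply Lemma 3 to $[N]$ and its $\rho=N/\beta^H$ largest blocks. This is allowed because $\Gamma\succeq\mathcal K+\mathbf 1\mathbf 1^\top$. We obtain
$$\psi_{[N]}(t)\le9\beta(1+\log_2k)^2\Lambda^HNt\max\{1,\rho t\}.$$
By maximality of $H$, we have $\rho\le\beta\max\{1,N/R\}$, so $\max\{1,\rho t\}\le\beta(1+Nt/R)$. Also $H\le(\log_2k)/\ell$. This proves the bound. Lastly,
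$$\log\Xi=O\Big(\ell+\log\log k+\frac{\log k\,\log\ell}{\ell}\Big)=O\big(\sqrt{\log k\log\log k}\big).\qquad∎$$

## Appendix C. Omitted Proofs in Section 6

### C.1 Proof of Lemma 4

Let $Z_\pm=(Z_1\pm Z_2)/\sqrt2$. These are independent standard Gaussian vectors, independent of $Y$. By Fact 4, $Z_1$ and $Z_2$ are independent given $(Y,\tau)$. Hence
$$\mathcal I=I(Z_1,Z_2;\tau\mid Y)=I(Z_-;\tau\mid Y)+I(Z_+;\tau\mid Y,Z_-).$$
Applied conditionally on $(Y,\tau)$, Fact 2 gives
$$h(Z_-\mid Y,\tau)\ge\tfrac12h(Z_1\mid Y,\tau)+\tfrac12h(Z_2\mid Y,\tau).$$
The three vectors have the same entropy given $Y$ alone, so $I(Z_-;\tau\mid Y)\le\mathcal I/2$. Therefore
$$\mathcal I\le2I(Z_+;\tau\mid Y,Z_-).$$

Fix $Z_-$, and put $C=Y+\frac\sigma{\sqrt2}\mathbf 1Z_+^\top$ and $\Delta=\frac\sigma{\sqrt2}\mathbf 1Z_-^\top$. The clients sample from $P_{C+\Delta}$ and $P_{C-\Delta}$. Moreover, $C\sim\mathcal N(\Gamma)$ with $\Gamma=\mathcal K+(M^2+\sigma^2/2)\mathbf 1\mathbf 1^\top$. For this value of $Z_-$, the conditional information is exactly $\psi_{[N]}(\sigma/\sqrt2)$. Apply Theorem 1 and average over $Z_-$. ∎

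### C.2 Proof of Lemma 5

Let $I_i=I(Z_i;\tau\mid Y)$ and $\eta=\mathcal I/\sqrt d$. By the choice of $\sigma$,
$$\eta=\sigma^2\mathcal I=\frac{\mathcal I}{\sigma^2d}.$$
By Fact 4, $\Pi(Y_1,Y_2)$ has density $\tilde a_\tau(Y_1)\tilde b_\tau(Y_2)$. Here $\tilde a_\tau(Y_1)$ is the average of $a_\tau(S_1)$ over $Z_1$ and $S_1$, and $\tilde b_\tau$ is defined likewise.

**Step 1: Flipping the coordinate for both clients.** In the experiment $(Y,Y)$, Gaussian integration by parts gives
$$\nabla_\theta\log\big(\tilde a_\tau(Y)\tilde b_\tau(Y)\big)=\frac M\sigma\,\mathbb E[Z_1+Z_2\mid Y,\tau].$$
By Fact 1(b), the expected squared norm of this vector is at most $4M^2\mathcal I/\sigma^2$.

The Poincaré inequality gives $\mathbb E(f(\theta_j)-f(-\theta_j))^2\le4\mathrm{Var}f\le4\mathbb E(f')^2$. Apply this to $f=(\tilde a_\tau(Y)\tilde b_\tau(Y))^{1/2}$, viewed as a function of $\theta_j$. Integrate over $\tau$ and the remaining variables, and average over $j$. This yields
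$$\mathbb E\,\mathsf H^2\big(\Pi(Y,Y),\Pi(Y',Y')\big)\le\frac1{2d}\cdot\frac{4M^2\mathcal I}{\sigma^2}=2M^2\eta .$$

**Step 2: Flipping it for one client.** By Fact 3 and Jensen's inequality, $\Pi(Y,Y')$ has expected TV distance at most $3M\sqrt\eta$ from each of $\Pi(Y,Y)$ and $\Pi(Y',Y')$.

By factorization, the law of $Z_1$ given $\tau$ in the experiment $(Y_1,Y_2)$ does not depend on $Y_2$. The same is then true of $x^{(1)}$. So $Q_1(Y_1,Y_2)$ is the integral against $\Pi(Y_1,Y_2)$ of a $[0,1]$-valued function of $(\tau,Y_1)$. The symmetric statement holds for $Q_2$. Thus
$$\mathbb E|Q_1(Y,Y')-Q_1(Y,Y)|\le3M\sqrt\eta,\qquad\mathbb E|Q_2(Y,Y')-Q_2(Y',Y')|\le3M\sqrt\eta.\tag{6}$$

**Step 3: The small shifts do not separate the clients.** In the experiment $(Y,Y)$, we have $x^{(i)}=\mathrm{sign}(Y_v+\sigma Z_i+\xi)$, with fresh $v$ and $\xi$. Consider the law of $\sigma Z_i+\xi$ given $(Y,\tau)$. By Fact 1(b), its expected KL divergence from $\mathcal N(0,(1+\sigma^2)\mathbf I_d)$ is at most $\sigma^2I_i$. This reference law is the same for both clients. Pinsker's inequality gives
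$$\mathbb E|Q_1(Y,Y)-Q_2(Y,Y)|\le\sqrt{\sigma^2I_1/2}+\sqrt{\sigma^2I_2/2}\le\sqrt\eta.\tag{7}$$

**Step 4: Symmetry.** Negating $\theta_j$ preserves the distribution and the event $\mathcal G$, and exchanges $Y$ with $Y'$. Hence $\mathbb E[Q_2(Y',Y')\mathbb 1_{\mathcal G}]=\mathbb E[Q_2(Y,Y)\mathbb 1_{\mathcal G}]$. Together with (6) and (7), this gives
$$\mathbb E\big[(Q_1(Y,Y')-Q_2(Y,Y'))\mathbb 1_{\mathcal G}\big]\le7M\sqrt\eta .$$
Divide by $\Pr[\mathcal G]\ge1/2$. ∎

### C.3 Proof of Theorem 2

**Parameters.** Let $\Upsilon'=\min\{d^{3/4},\sqrt{dR}\}\ge\Upsilon/3$. Let $N$ be the largest power of two with
$$N\le\frac{\Upsilon'}{3136M^2\Xi}.$$
For large $k$ we have $1\le N\le k$, because $\Upsilon'\ge\sqrt d$ and $M^2\Xi=k^{o(1)}$. Take $q=\min\{1,N/(8\epsilon n)\}$, so that (2) holds. Lemma 4 gives
$$\frac{\mathcal I}{\sqrt d}\le2\Xi\Big(\frac N{d^{3/4}}+\frac{N^2}{dR}\Big)\le\frac{4\Xi N}{\Upsilon'}\le\frac1{(28M)^2}.$$
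By Lemma 5, $\mathbb E[Q_1-Q_2\mid\mathcal G]\le1/2$ in the experiment $(Y,Y')$.

**Exact realizability.** Condition on $\mathcal G$. In every point other than $\bot$, overwrite coordinate $j$ by $\mathrm{sign}(\theta_j)$ for client 1, and by $-\mathrm{sign}(\theta_j)$ for client 2. Both distributions are now labeled by the stump $\mathrm{sign}(\theta_j)x_j$.

Before its sign is taken, coordinate $j$ equals $\pm M\theta_j$ plus an independent centered Gaussian. The variance of that Gaussian is $H+2+\sigma^2\le\log_2k+3$. A point other than $\bot$ is therefore changed with probability at most
$$\exp\Big(-\frac{M^2}{8(\log_2k+3)}\Big)=\frac1{24k}.$$
Changing one training record moves the law of the transcript by at most $2\epsilon+\delta$ in TV. Counting the training records and the test point, each $\mathbb E[Q_i\mid\mathcal G]$ changes by at most
$$\frac{2nq(2\epsilon+\delta)+1}{24k}\le\frac{N/2+2}{24k}\le\frac18 .$$

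**Conclusion.** The expected error on the modified instance is at least $\frac q2(1-\frac12-\frac14)=q/8$. Some fixed realization of $(j,Y_0,\theta,Z_1,Z_2)$ attains this value, and it specifies $\mathcal D_1$ and $\mathcal D_2$. Finally,
$$N\ge\frac{\Upsilon}{6\cdot3136M^2\Xi}=\Upsilon e^{-O(\sqrt{\log k\log\log k})}.\qquad∎$$

## Appendix D. Omitted Proofs in Section 7

### D.1 Proof of Lemma 6

**Case 1: $\|v\|^2>\sqrt kW^2$.** The uniform choice is made with probability at least $1/2$. So $\mathbb Ev_j^2\ge W^2/(2\sqrt k)\ge W^2/(8r)$.

**Case 2: $\|v\|^2\le\sqrt kW^2$.** In a sketch, $\hat m_i=\langle u_i,v\rangle/(L\sqrt k)+\zeta_i$ with $|\zeta_i|\le\gamma$. Put $\tilde v=\frac{L\sqrt k}r\sum_i\hat m_iu_i$. For each coordinate $l$,
$$\tilde v_l-v_l=\frac1r\sum_{i=1}^r\Big(\sum_{l'\ne l}u_{il}u_{il'}v_{l'}+L\sqrt k\,\zeta_iu_{il}\Big).$$
The signs in this sum are independent. Since $\alpha\le W$, the squared coefficients sum to at most $(\|v\|^2+L^2k\gamma^2)/r\le2\sqrt kW^2/r$. By Hoeffding's inequality,
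$$\Pr\big[\|\tilde v-v\|_\infty>W/4\big]\le2ke^{-r/(64\sqrt k)}\le1/2 .$$
Outside this event, the maximizer of $\tilde v$ satisfies $v_j\ge W/2$. A sketch occurs with probability $1/r$, so $\mathbb Ev_j^2\ge W^2/(8r)$. ∎

### D.2 Proof of Theorem 3

**Privacy.** There are at most $2T+r\cdot2T/r=4T$ queries. Each is determined by the transcript so far and has sensitivity at most $2/n$. The Laplace mechanism and basic composition [14] give $(\epsilon,0)$-DP.

**An idealized run.** Fix the data, and draw all potential noise values and public coins in advance. Consider three bad events.

- Some noise value exceeds $\gamma$ in magnitude. This has probability at most $2T(r+2)e^{-L}$.
- The map $\mathrm{clip}_1$ changes some value on a training record. This has probability at most $4nTre^{-L^2/2}$.
- More than $2T/r$ sketches are scheduled. This has probability at most $e^{-T/(3r)}$.

For large $c_0$, these probabilities sum to at most $1/n\le\alpha$, and $e^{-L}\le\alpha/(512r)$. At a cost of $\alpha$ in expected training error, we may therefore analyze the run of Lemma 6, with fixed noise values in $[-\gamma,\gamma]$.

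**Progress per iteration.** Let $\varphi(z)=\log(1+e^{-z})$ and $\Phi=\hat{\mathbb E}\varphi(yF(x))$. For $w=1/(1+e^z)$ and $|s|\le1$,
$$\varphi(z+s)-\varphi(z)=\log\big(1+w(e^{-s}-1)\big)\le w(-s+s^2).$$
For $z\ge0$ we have $\varphi(z)\le2w$. For $-L\le z<0$ we have $\varphi(z)\le2L\le4Lw$. So $\Phi\le4LW$. Applying $\mathrm{clip}_L$ raises $\Phi$ by at most $e^{-L}$.

If the loop does not exit, then $W\ge\alpha\ge\gamma$. Thus $W':=\hat W+2\gamma$ lies in $[W+\gamma,4W]$, and the step $s=\hat v/(2W')$ satisfies $|s|\le1/2$. The change in $\Phi$ is at most
$$-sv_j+s^2W'+e^{-L}=-\frac{v_j^2-(\hat v-v_j)^2}{4W'}+e^{-L}\le-\frac{v_j^2}{16W}+\frac{\gamma^2}{4W}+e^{-L}.$$
By Lemma 6 and $\gamma^2\le W^2/(64r)$, the expected change is at most
$$-\frac W{128r}+\frac W{256r}+\frac W{512r}=-\frac W{512r}\le-\frac\Phi{2^{11}Lr}.$$

**Final error.** If the loop exits in step 1, the training error is at most $2W\le6\alpha$. For runs that complete all $T$ iterations, the contraction above gives $\mathbb E[\Phi\,\mathbb 1_{\text{no exit}}]\le e^{-L}\log2$. The training error is always at most $\Phi/\log2$.

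Including the bad events, the expected training error is at most $8\alpha$. Fact 5 bounds the expected population error by $8e\alpha$. Finally,
$$\alpha=\frac{2^{17}L^4r^{3/2}}{\epsilon n}=O\Big(\frac{k^{3/4}\log^6(nk)}{\epsilon n}\Big).\qquad∎$$

### D.3 Proof of Theorem 4

By Theorems 2 and 3, it remains to achieve the second term of $\Upsilon$ when $\delta>0$.

Each client publishes its $k$ empirical errors. This vector has Euclidean sensitivity $\sqrt k/n$. Gaussian noise of standard deviation $s=O(\sqrt{k\log(1/\delta)}/(\epsilon n))$ therefore ensures $(\epsilon,\delta)$-DP [14]. The server outputs the hypothesis with the smallest average noisy error. Since $h^*$ has zero training error, the output has expected training error $O(s\sqrt{\log k})$. Apply Fact 5 and use $\delta\le1/n$. ∎

## Appendix E. Omitted Proofs in Section 8

### E.1 Proof of Corollary 1

For the upper bound, average the answers of all $m$ clients and take $L=\lceil c_0\log(mnk)\rceil$. Only the union bounds in Appendix D.2 change.

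For the lower bound, let two parties with $\lfloor m/2\rfloor n$ records each simulate $\lfloor m/2\rfloor$ clients apiece. If $m$ is odd, the first party also simulates a client whose records all equal $(\bot,+1)$. The resulting two-party protocol is $(\epsilon,\delta)$-DP. The $m$-client error is at least $2\lfloor m/2\rfloor/m\ge2/3$ times the two-party error. Apply Theorem 2. ∎

### E.2 Proof of Corollary 2

Choose $2d$ of the $k$ functions. Map each $x\in\{\pm1\}^d$ to a point where these functions take the values $(x,-x)$. Map $\bot$ to a point where they all equal $+1$. Applying this map to each record preserves privacy, and turns every stump into a member of the class. A protocol for the class therefore gives a protocol for stumps with the same error. ∎
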